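\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\wo}{\omega^{\circ}}
\newcommand{\wh}{\hat\omega}

\title{\Large\bf A Direct Proof of the Harmonic Synthetic Control Error Envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Harmonic synthetic control fits donor weights after smoothing away part of the pre-treatment residual. Its main guarantee, due to Liu and Xu (2026), bounds the weight-estimation part of the prediction error by a multiplier times the sum of three distortion terms. The original proof uses three lemmas and a singular value decomposition. We prove the same bound, with the same constant and under the same conditions: a positive ridge penalty, a linear forecast operator, and any value of the tuning parameter in $[0,1]$. The proof moves the estimated and oracle weights toward each other, reads off one coefficient of a scalar quadratic, and applies the Cauchy--Schwarz inequality. It needs no auxiliary lemma. We also give short proofs of the accompanying propositions on profiling, endpoint limits, and the error decomposition.
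\end{abstract}

\section{Introduction}\label{sec:intro}

A synthetic control predicts a treated unit's untreated outcomes by a convex combination of donor units, chosen for its fit before treatment \citep{ag2003,adh2010}. When each unit drifts with its own stochastic trend, a good fit can be an accident. Differencing guards against such accidents, but it also removes the common trends that reveal which donors are relevant. The harmonic synthetic control (HSC) estimator of \citet{lx2026} moves between matching in differences and matching in levels as a parameter $\rho$ runs from $0$ to $1$.

The main theoretical result for HSC is the error envelope, Proposition~4 of that paper. It compares the estimator with an oracle that sees only the shared component of the outcomes. The two predictions differ by at most $\cP_\rho(A_1+A_2+A_3)$, where $A_1$, $A_2$, and $A_3$ measure three sources of error in the weights and $\cP_\rho$ converts weight error into prediction error. The original proof decomposes the difference between two gradients, bounds the weight error by a dual norm of that difference, and controls one piece of the dual norm through a singular value decomposition.

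This paper proves the envelope in one short computation, under the original conditions of a positive ridge penalty and a linear forecast operator. Neither the estimator nor the oracle can lower its objective by moving toward the other. The sum of the two objectives along this move is a quadratic in one variable, so its linear coefficient is nonnegative. That coefficient consists of three cross terms minus the squared weight error, and Cauchy--Schwarz turns the cross terms into $A_1$, $A_2$, and $A_3$. The main saving comes from the third cross term. It involves the weight error only through the fitted donor path, whose size the squared weight error already controls.

Comparing synthetic control weights with oracle weights is an established strategy \citep{sdid2021,cft2021,hirshberg2021}. In particular, \citet{hirshberg2021} expands the loss into scalar products with the weight error, as we do. He and \citet{cft2021} start from the fact that the estimator fits at least as well as the oracle, which puts a factor of two on the cross terms. The envelope has no such factor. More recently, \citet{eslami2026} studies another spectral matching criterion and bounds a different quantity, the mismatch in factor loadings. We know of no proof of the HSC envelope other than the original one.

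Our tools are classical. The device of moving two regularized minimizers toward each other is taken from the stability analysis of \citet[Lemma~20]{be2002}. To first order it amounts to adding two optimality conditions, which is standard in the perturbation theory of quadratic programs \citep{daniel1973} and is also a step in the original proof. Our formula for the HSC metric is the familiar Woodbury form of the \citet{whittaker1922} smoother, analogous to the rearrangement that \citet{reinsch1967} uses for splines. The estimator, the oracle, and the statement of the bound belong to \citet{lx2026}. Our contribution is the shorter derivation, which invokes no result from any of these papers.

Section~\ref{sec:hsc} defines the estimator. Section~\ref{sec:error} states the envelope and compares the two proofs, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{app:proofs}.

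\section{Harmonic Synthetic Control}\label{sec:hsc}

This section fixes notation and gives one formula for the HSC metric that is valid for all $\rho\in[0,1]$.

\subsection{Setup and notation}

There are $N_0$ donors, $T_0$ pre-treatment periods, and $T_\post$ post-treatment periods. Before treatment, the treated unit has outcomes $Y\in\R^{T_0}$ and the donors have outcomes $X\in\R^{T_0\times N_0}$. We omit the subscript ``pre'' throughout. After treatment, the donors have outcomes $X_\post$, and the target is the treated unit's untreated path $Y_\post(0)$. Weights lie in the simplex $\Delta=\{\omega\in\R^{N_0}:\omega\ge0,\ \mathbf 1'\omega=1\}$.

For a symmetric positive semidefinite matrix $M$, write $\|a\|_M=(a'Ma)^{1/2}$. We use the Cauchy--Schwarz inequality in the forms $a'Mb\le\|a\|_M\|b\|_M$ and, when $M$ is invertible, $a'b\le\|a\|_M\|b\|_{M^{-1}}$.

Fix $q\in\{1,2\}$ with $T_0>q$. Let $D$ be the $(T_0-q)\times T_0$ matrix of $q$th differences, which has full row rank, and put $K=D'D$. Let $P$ be the orthogonal projector onto $\mathrm{Null}(K)^\perp$, the row space of $D$. It removes an intercept if $q=1$, and an intercept and a linear trend if $q=2$.

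\subsection{The metric and the estimator}

For $0<\rho<1$, the HSC smoother and metric are
\[
S_\rho=\Bigl(I+\frac{\rho}{1-\rho}K\Bigr)^{-1},
\qquad
W_\rho=\frac1\rho\,(I-S_\rho).
\]
At the endpoints they are defined by $(S_0,W_0)=(I,K)$ and $(S_1,W_1)=(I-P,P)$. Every $W_\rho$ is symmetric positive semidefinite: this is clear at the endpoints, and in the interior $S_\rho\preceq I$.

Given a ridge parameter $\zeta>0$, the HSC weights $\wh$ minimize
\[
F_\rho(\omega)=\|Y-X\omega\|_{W_\rho}^2+\zeta^2T_0\|\omega\|_2^2
\]
over $\Delta$. Given a linear forecast operator $G\in\R^{T_\post\times T_0}$, put $\Pi_\rho=GS_\rho$. Weights $\omega$ produce the prediction
\[
m_\rho(\omega)=X_\post\,\omega+\Pi_\rho(Y-X\omega),
\]
and the HSC counterfactual is $m_\rho(\wh)$. \citet{lx2026} also require $G$ to continue polynomials of degree less than $q$. The results below hold with or without that requirement.

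\begin{proposition}[Endpoints and profiling]\label{prop:metric}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\rho\in[0,1]$,
\begin{equation}\label{eq:closed}
W_\rho=D'\bigl[(1-\rho)I+\rho DD'\bigr]^{-1}D,
\qquad S_\rho=I-\rho W_\rho .
\end{equation}
In particular, both families are continuous on $[0,1]$.
\item[(ii)] For $0<\rho<1$ and $r\in\R^{T_0}$, the function
\[
f(E)=\frac1\rho\|r-E\|_2^2+\frac1{1-\rho}\|DE\|_2^2
\]
has the unique minimizer $E=S_\rho r$ and the minimum value $\|r\|_{W_\rho}^2$.
\end{enumerate}
\end{proposition}

Appendix~\ref{app:hsc} gives the proof. With $r=Y-X\omega$, part~(ii) shows that minimizing $F_\rho$ is the same as fitting the weights jointly with a smooth component $E$. The two parts recover Propositions~1 and~2 of \citet{lx2026}. The proof of the envelope uses neither part.

\section{Prediction-Error Decomposition}\label{sec:error}

We now introduce the oracle, separate the prediction error into two terms, and bound the term that is due to estimating the weights.

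\subsection{The oracle benchmark}

Split the pre-treatment outcomes into a shared component and a remainder,
\[
X=L_0+\cR_0,\qquad Y=L_1+\cR_1 .
\]
No distributional or rank condition is placed on these arrays. The oracle weights $\wo$ minimize
\[
H(\omega)=\|L_1-L_0\omega\|_P^2+\zeta^2T_0\|\omega\|_2^2
\]
over $\Delta$. Both $\wh$ and $\wo$ exist and are unique, because the objectives are strictly convex quadratics and $\Delta$ is compact and convex. Let $C_\rho=X_\post-\Pi_\rho X$.

\begin{proposition}[Error decomposition]\label{prop:AB}
For every $\rho\in[0,1]$,
\[
Y_\post(0)-m_\rho(\wh)
=\underbrace{C_\rho(\wo-\wh)}_{\text{Term A}}
+\underbrace{Y_\post(0)-X_\post\wo-\Pi_\rho(Y-X\wo)}_{\text{Term B}},
\]
and Term~A equals $m_\rho(\wo)-m_\rho(\wh)$.
\end{proposition}

This is Proposition~3 of \citet{lx2026}. Term~B is the oracle's own forecast error. The envelope concerns Term~A.

\subsection{The weight-estimation envelope}

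The oracle residual $Y-X\wo$ is the sum of
\[
e^L=L_1-L_0\wo
\qquad\text{and}\qquad
e^\cR=\cR_1-\cR_0\wo .
\]
Define the positive definite matrix $Q_\rho$ and the transfer multiplier $\cP_\rho$ by
\[
Q_\rho=\frac1{T_0}X'W_\rho X+\zeta^2I,
\qquad
\cP_\rho=\bigl\|C_\rho Q_\rho^{-1/2}\bigr\|_{\mathrm{op}} .
\]
The three channels, called metric distortion, interaction, and spurious matching, are
\[
A_1=\frac{\|L_0'(W_\rho-P)e^L\|_{Q_\rho^{-1}}}{T_0},
\qquad
A_2=\frac{\|\cR_0'W_\rho e^L\|_{Q_\rho^{-1}}}{T_0},
\qquad
A_3=\frac{\|e^\cR\|_{W_\rho}}{\sqrt{T_0}} .
\]

\begin{proposition}[Error envelope]\label{prop:main}
Let $\zeta>0$ and let $G$ be any linear forecast operator. For every $\rho\in[0,1]$,
\[
\|\wh-\wo\|_{Q_\rho}\le A_1+A_2+A_3
\qquad\text{and}\qquad
\|\text{Term A}\|_2\le\cP_\rho\,(A_1+A_2+A_3).
\]
\end{proposition}

The second inequality is Proposition~4 of \citet{lx2026}, and the first is an intermediate bound in their proof. Both hold for every realization of the data. Appendix~\ref{app:error} proves them by expanding
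\[
t\mapsto F_\rho(\wh-td)+H(\wo+td),\qquad d=\wh-\wo ,
\]
at $t=0$. The only property of the simplex that enters is convexity. The only property of $W_\rho$ and $P$ that enters is that they are symmetric positive semidefinite.

\subsection{Comparison with the original argument}

Both proofs rest on the optimality of $\wh$ and $\wo$, and they differ in when the direction $d$ is discarded. The original proof discards it early, by bounding $\|d\|_{Q_\rho}$ with the dual norm of a gradient difference. One of the resulting terms is $\|X'W_\rho e^\cR\|_{Q_\rho^{-1}}$, which is not yet $A_3$. Relating the two takes a further lemma about a ridge hat matrix. We keep $d$ until the end. The corresponding term is then the scalar $(Xd)'W_\rho e^\cR$, and Cauchy--Schwarz in the metric $W_\rho$ produces $A_3$ directly. Table~\ref{tab:compare} lists what is removed.

\begin{table}[ht]
\centering\small
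\caption{The two proofs of the envelope.}\label{tab:compare}
\medskip
\begin{tabular}{p{0.53\textwidth}p{0.39\textwidth}}
\toprule
\citet{lx2026} & This paper\\
\midrule
Lemma A1 computes and decomposes two gradients. Lemma A2 combines two variational inequalities with a Hessian identity.
& One coefficient of a scalar quadratic is nonnegative.\\[4pt]
Lemma A3 forms $W_\rho^{1/2}X$, takes its singular value decomposition, and bounds the spectrum of a ridge hat matrix.
& Not needed.\\
\bottomrule
\end{tabular}
\end{table}

A special case shows what remains. Take $\rho=1$ and $\cR_0=0$, so that $A_1=A_2=0$, and let all pre-treatment series lie in the range of $P$. The first bound in Proposition~\ref{prop:main} gives $\|X\wh-X\wo\|_2\le\|Y-L_1\|_2$. As $\zeta\downarrow0$, every limit point of either weight vector minimizes its unpenalized objective. Hence $X\wh$ and $X\wo$ converge to the projections of $Y$ and $L_1$ onto the convex hull of the donor paths. The bound therefore contains the fact that projection onto a polytope does not increase distances. Our proof is essentially the textbook proof of that fact with two additional cross terms.

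\section{Conclusion}\label{sec:conclusion}

With a positive ridge penalty and a linear forecast operator, the HSC envelope follows from the sign of one coefficient and the Cauchy--Schwarz inequality. The spectral structure of the metric determines how the three channels vary with $\rho$, but it plays no part in the validity of the bound. Like the original result, ours is deterministic and covers only the weight-estimation term. Bounding the forecasting term would require assumptions about the post-treatment outcomes.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:hsc}}\label{app:hsc}

\subsubsection{Proof of Proposition~\ref{prop:metric}}

(i) Since $D$ has full row rank, $B=(1-\rho)I+\rho DD'$ is positive definite for every $\rho\in[0,1]$. Thus $D'B^{-1}D$ is continuous in $\rho$. It equals $K$ at $\rho=0$ and $D'(DD')^{-1}D=P$ at $\rho=1$, which gives \eqref{eq:closed} at the endpoints. For $0<\rho<1$ we have $S_\rho^{-1}D'=D'B/(1-\rho)$, so
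\[
S_\rho^{-1}\bigl(I-\rho D'B^{-1}D\bigr)=S_\rho^{-1}-\frac{\rho}{1-\rho}K=I .
\]
Hence $S_\rho=I-\rho D'B^{-1}D$, which gives \eqref{eq:closed} in the interior.

(ii) Completing the square,
\[
\rho f(E)=r'r-2r'E+E'S_\rho^{-1}E
=\rho\|r\|_{W_\rho}^2+\|E-S_\rho r\|_{S_\rho^{-1}}^2 .
\]
The last term is positive unless $E=S_\rho r$. \qed

\subsection{Proofs for Section~\ref{sec:error}}\label{app:error}

\subsubsection{Proof of Proposition~\ref{prop:AB}}

Since $m_\rho(\omega)=\Pi_\rho Y+C_\rho\omega$, we have $m_\rho(\wo)-m_\rho(\wh)=C_\rho(\wo-\wh)$. Add $Y_\post(0)-m_\rho(\wo)$ to both sides. \qed

\subsubsection{Proof of Proposition~\ref{prop:main}}

Drop the subscript $\rho$ and put $d=\wh-\wo$. By the definition of $Q$,
\begin{equation}\label{eq:Q}
T_0\|d\|_Q^2=\|Xd\|_W^2+\zeta^2T_0\|d\|_2^2 .
\end{equation}
For $t\in[0,1]$, the points $\wh-td$ and $\wo+td$ lie between $\wh$ and $\wo$, hence in $\Delta$. The quadratic
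\begin{align*}
F(\wh-td)+H(\wo+td)
={}&\|e^L+e^\cR-Xd+tXd\|_W^2+\|e^L-tL_0d\|_P^2\\
&+\zeta^2T_0\bigl(\|\wh-td\|_2^2+\|\wo+td\|_2^2\bigr)
\end{align*}
is therefore smallest on $[0,1]$ at $t=0$, and its coefficient of $2t$ is nonnegative:
\[
(Xd)'W(e^L+e^\cR)-(L_0d)'Pe^L-\|Xd\|_W^2-\zeta^2T_0\|d\|_2^2\;\ge\;0 .
\]
Use \eqref{eq:Q}, substitute $X=L_0+\cR_0$ in $(Xd)'We^L$, and apply Cauchy--Schwarz to each term:
\begin{align*}
T_0\|d\|_Q^2
&\le d'L_0'(W-P)e^L+d'\cR_0'We^L+(Xd)'We^\cR\\
&\le T_0\|d\|_Q\,A_1+T_0\|d\|_Q\,A_2+\sqrt{T_0}\,\|Xd\|_W\,A_3 .
\end{align*}
By \eqref{eq:Q}, $\|Xd\|_W\le\sqrt{T_0}\,\|d\|_Q$. Dividing by $T_0\|d\|_Q$ gives $\|d\|_Q\le A_1+A_2+A_3$, which also holds when $d=0$. Finally,
\[
\|\text{Term A}\|_2=\bigl\|CQ^{-1/2}\,Q^{1/2}d\bigr\|_2\le\cP\,\|d\|_Q\le\cP\,(A_1+A_2+A_3). \tag*{\qedsymbol}
\]

\end{document}
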